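# The small eigenvalues of the data augmentation and sandwich algorithms for Bayesian quantile regression

Claude

*Autonomous unpublished manuscript*

This note is prompted by Hobert and Khare (2015) (hereafter H&K), whose discussion of Yang, Wang and He (2016) compares two MCMC algorithms for Bayesian quantile regression with a flat prior. The data are $(y_1,x_1),\dots,(y_n,x_n)$, and the $n\times p$ matrix $X$ with rows $x_i^T$ is assumed to have full column rank. For a fixed level $\tau\in(0,1)$ and a fixed scale $\sigma>0$, put $\delta=1-2\tau$ and $r_i=r_i(\beta)=(y_i-x_i^T\beta)/(2\sigma)$. The asymmetric Laplace likelihood then yields the posterior density

$$f(\beta)\propto\exp\Big\{-\sum_{i=1}^n|r_i|+\delta\sum_{i=1}^n r_i\Big\}.$$

The first algorithm is a flat-prior version of Kozumi and Kobayashi's (2011) data augmentation (DA) algorithm. The second is a *sandwich* algorithm, introduced for $\tau=1/2$ by Khare and Hobert (2011) (hereafter K&H) and for general $\tau$ by H&K. K&H showed that the extra step in the sandwich algorithm cannot increase any eigenvalue of the Markov operator. We ask *by how much* it decreases them.

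We show that, for data in general position with $n>2p$, the extra step asymptotically raises the $k$th eigenvalue to a fixed power as $k\to\infty$. This power depends on $p$ alone, and equals $\sqrt{5/3}$ when $p=1$. We also prove that both operators are trace class for every $\tau$, every $y$ and every full-rank $X$, which settles a problem left open by H&K.

Both algorithms use latent data $z\in\mathbb R_+^n$, where $\mathbb R_+=(0,\infty)$, and the joint density

$$f(\beta,z)\propto\prod_{i=1}^n z_i^{-1/2}\exp\Big\{-\frac{r_i^2}{2z_i}-\frac{z_i}{2}+\delta r_i\Big\}.\tag{1}$$

(We have divided H&K's latent variables by $2\sigma\tau(1-\tau)$, which changes neither chain.) Let $D=\mathrm{diag}(1/z_1,\dots,1/z_n)$. Then $f(\beta|z)$ is normal with covariance matrix $4\sigma^2(X^TDX)^{-1}$, and

$$f(z|\beta)=\prod_{i=1}^n(2\pi z_i)^{-1/2}\exp\Big\{|r_i|-\frac{r_i^2}{2z_i}-\frac{z_i}2\Big\}.\tag{2}$$

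---

One transition of the DA algorithm, from the state $\beta$:

1. Draw $z\sim f(\cdot|\beta)$.
2. Draw the new state from $f(\cdot|z)$.

---

One transition of the sandwich algorithm, from the state $\beta$:

1. Draw $z\sim f(\cdot|\beta)$.
2. Draw $g>0$ from the generalized inverse Gaussian density proportional to $g^{n-1}f(gz)$, where $f(z)$ is the $z$-marginal of (1).
3. Draw the new state from $f(\cdot|gz)$.

---

Write $K$ and $K^*$ for the DA and sandwich operators. When they are compact, denote their eigenvalues by $1=\lambda_0\ge\lambda_1\ge\cdots$ and $1=\lambda_0^*\ge\lambda_1^*\ge\cdots$. For $\tau=1/2$, K&H proved that both are trace class and that $\lambda_k^*\le\lambda_k$, strictly for at least one $k$. For general $\tau$, H&K proved that $\|K^*\|\le\|K\|<1$ on mean-zero functions.

Trace class results for related samplers appear in Qin and Hobert (2018), Awadelkarim et al. (2026) and Hamura (2026). Chakraborty and Khare (2019) and Qin, Hobert and Khare (2019) estimate the spectra of such operators by simulation, and Diaconis, Khare and Saloff-Coste (2008) compute spectra exactly in conjugate examples. We know of no published result on the rate at which $\lambda_k$, $\lambda_k^*$ or their ratio decays. Our first result requires nothing beyond the full rank of $X$.

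**Proposition 1.** *For any $\tau\in(0,1)$, $\sigma>0$ and $y\in\mathbb R^n$, the operators $K$ and $K^*$ are trace class, and $\lambda_k^*\le\lambda_k$ for all $k$. Moreover, there are constants $c,C>0$ such that, for all large $k$,*

$$\exp\{-Ck^{1/(2p)}\}\le\lambda_k\le\exp\{-ck^{1/(2p)}\}.$$

To compare the two operators we need the exact constants. Call $B\subset\{1,\dots,n\}$ *elemental* if $|B|=p$ and the corresponding rows of $X$ form a nonsingular matrix $X_B$. The *elemental fit* $v_B$ is the value of $\beta$ at which $r_i=0$ for all $i\in B$. Let $b$ be the number of elemental sets, and consider the following conditions.

(A1) No $\beta$ makes more than $p$ of the residuals vanish.

(A2) $n\ge2p+1$, and the complement of each elemental set contains an elemental set.

For any $X$, condition (A1) holds for Lebesgue almost every $y$. Condition (A2) holds, with $b=\binom np$, if $n\ge 2p+1$ and every $p$ rows of $X$ are linearly independent. Let $\xi_1,\dots,\xi_p$ be independent with density $e^{-|\xi|}/2$, and define

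$$\varrho_p=E\exp\Big\{-\frac23\,|\xi_1+\cdots+\xi_p|\Big\}=\frac6\pi\int_{-\infty}^\infty\frac{du}{(4+9u^2)(1+u^2)^p}.$$

The second form follows by writing $e^{-2|x|/3}$ as a Cauchy characteristic function. The first three values are $3/5$, $12/25$ and $207/500$.

**Proposition 2.** *Assume (A1) and (A2). For any $\tau\in(0,1)$ and $\sigma>0$, as $k\to\infty$,*

$$\log\frac1{\lambda_k}\sim\pi\sqrt{\frac38}\left(\frac{(2p)!\,k}{b}\right)^{1/(2p)}\qquad\text{and}\qquad\log\frac1{\lambda_k^*}\sim\pi\sqrt{\frac38}\left(\frac{(2p)!\,k}{\varrho_p\,b}\right)^{1/(2p)}.$$

*Hence*

$$\frac{\log\lambda_k^*}{\log\lambda_k}\longrightarrow\varrho_p^{-1/(2p)},$$

*and this limit is free of $n$, $X$, $y$, $\tau$ and $\sigma$.*

The proof shows that, to leading order, the small eigenvalues come from tiny neighborhoods of the elemental fits. There we count them with Gaussian wave packets in the logarithms of the residuals. Widom (1966) obtained root-exponential eigenvalue asymptotics for Hankel matrices from a phase-space count of this kind, and Laptev, Schimmer and Takhtajan (2016) used wave packets to count the eigenvalues of operators with exponential symbols. The effect of the sandwich step enters through Lemma 1(b) below, and Lemma 6 shows that this accounts for all of it.

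We first recast the problem. All $L^2$ spaces are complex, and $\mathrm i=\sqrt{-1}$. Let $\mathcal H_0=L^2(f(z)\,dz)$, and let $\mathcal H_1$ be the subspace of functions satisfying $\phi(gz)=\phi(z)$ for all $g>0$. Define $P:\mathcal H_0\to L^2(f(\beta)\,d\beta)$ by $P\phi(\beta)=E[\phi(z)|\beta]$, and let $P'$ be its adjoint. Then $K=PP'$ and $K^*=PRP'$, where $R$ is the orthogonal projection onto $\mathcal H_1$ (K&H, Section 3 and Lemma 2). In particular, $0\le K^*\le K$.

We treat the two algorithms together, with $\chi=0$ for DA and $\chi=1$ for the sandwich. Lemma 2 will show that $P$ is compact. Let $N_\chi(L)$ be the number of singular values of $P|_{\mathcal H_\chi}$ exceeding $e^{-L}$. This is also the number of eigenvalues of the corresponding Markov operator exceeding $e^{-2L}$. The min-max principle gives two rules:

- If $\|P\phi\|\le e^{-L}\|\phi\|$ on a subspace of $\mathcal H_\chi$ of codimension $d$, then $N_\chi(L)\le d$.
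- If $\|P\phi\|>e^{-L}\|\phi\|$ for all nonzero $\phi$ in a $d$-dimensional subspace of $\mathcal H_\chi$, then $N_\chi(L)\ge d$.

We may assume that no $r_i$ vanishes identically. Indeed, (A1) excludes this, and deleting an observation with $x_i=0$ leaves $K$ unchanged. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data, $\tau$, $\sigma$ and any auxiliary parameters that have been fixed, but not on $L$, $\phi$, $\beta$ or $z$. Put $\ell(d)=1+\max\{0,\log(1/d)\}$.

For $\phi\in\mathcal H_0$, $q\in\mathbb C^n$ and $|\alpha|<\pi/3$, define

$$F_\alpha(q)=e^{\mathrm in\alpha/2}\int_{\mathbb R_+^n}\phi(z)\prod_{i=1}^n z_i^{-1/2}\exp\Big\{-\frac{e^{-\mathrm i\alpha}q_i}{2z_i}-\frac{e^{\mathrm i\alpha}z_i}{2}\Big\}\,dz.$$

By (2),

$$P\phi(\beta)=(2\pi)^{-n/2}e^{\sum_i|r_i|}\,F_0(r_1^2,\dots,r_n^2).\tag{3}$$

**Lemma 1.** *Fix $|\alpha|<\pi/3$. For $\beta\in\mathbb R^p$, let $d_i=\mathrm{Re}(e^{-\mathrm i\alpha}q_i)-r_i(\beta)^2/2$.*

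*(a) $F_\alpha$ is holomorphic on the set where every $d_i>0$, and there*

$$|F_\alpha(q)|^2\le C\|\phi\|^2e^{\sum_i|r_i(\beta)|}\prod_{i=1}^n\ell(d_i)e^{-c\sqrt{d_i}}.$$

*(b) If $\phi\in\mathcal H_1$, then $F_\alpha(q)=F_0(q)$ at the real points of this set.*

*Proof.* The normal density $f(\beta|z)$ is largest at its mean, so the Cauchy–Binet formula gives

$$f(\beta|z)\le C\det(X^TDX)^{1/2}\le C\prod_{i=1}^n(1+z_i^{-1/2}).\tag{4}$$

Apply Cauchy–Schwarz with weight $f(z)$, and use $1/f(z)=f(\beta|z)/f(\beta,z)$ together with (1) and (4). The result is

$$|F_\alpha(q)|^2\le C\|\phi\|^2e^{\sum_i|r_i(\beta)|}\prod_{i=1}^n\int_0^\infty(z^{-1/2}+z^{-1})\exp\Big\{-\frac{d_i}z-\Big(\cos\alpha-\frac12\Big)z\Big\}\,dz.$$

Here $\cos\alpha>1/2$. Half of the exponent is at most $-c\sqrt{d_i}$, and the integral with the other half is at most $C\ell(d_i)$. The same argument provides locally uniform domination of the integrand, so $F_\alpha$ is holomorphic.

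For (b), consider

$$\Psi(g)=g^{n/2}\int_{\mathbb R_+^n}\phi(z)\prod_{i=1}^n z_i^{-1/2}\exp\Big\{-\frac{q_i}{2gz_i}-\frac{gz_i}2\Big\}\,dz.$$

By the argument for (a), $\Psi$ is holomorphic on the set where $\mathrm{Re}\,g>1/2$ and $q_i\,\mathrm{Re}(1/g)>r_i(\beta)^2/2$ for all $i$. This set is an intersection of discs and half-planes, so it is convex, and it contains $1$ and $e^{\mathrm i\alpha}$. For real $g$, the substitution $z'=gz$ and the invariance of $\phi$ show that $\Psi(g)=\Psi(1)$. Thus $\Psi$ is constant, and $F_\alpha(q)=\Psi(e^{\mathrm i\alpha})=\Psi(1)=F_0(q)$. □

Next, let $T(\beta)=\int f(z|\beta)f(\beta|z)\,dz$. Its integral is the trace of $K$, and Cauchy–Schwarz gives

$$|P\phi(\beta)|^2f(\beta)\le\|\phi\|^2\,T(\beta).\tag{5}$$

**Lemma 2.** *Whenever all residuals are nonzero, $T(\beta)\le Ce^{-c\sum_i|r_i|}\prod_i\ell(r_i^2)$. Consequently, $K$ and $K^*$ are trace class.*

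*Proof.* Let $\hat\beta=\hat\beta(z)$ minimize $Q(\beta)=\sum_ir_i(\beta)^2/z_i$. Like K&H and H&K, we use the fact that $\hat\beta$ is bounded in $z$. (By Cramer's rule and Cauchy–Binet, it is a convex combination of the elemental fits.) Thus $|r_i(\hat\beta)|\le C_1$ for all $i$ and $z$.

For $\kappa\in(0,1)$, let $\beta'=\hat\beta+\kappa(\beta-\hat\beta)$. Then

$$Q(\beta)-Q(\beta')=(1-\kappa^2)\sum_i\frac{(r_i(\beta)-r_i(\hat\beta))^2}{z_i}.$$

Computing $f(\beta|z)/f(\beta'|z)$ from (1) and applying (4) at $\beta'$, we obtain

$$f(\beta|z)\le C\prod_i(1+z_i^{-1/2})\exp\Big\{-\frac{(1-\kappa^2)(|r_i|-C_1)_+^2}{2z_i}+(1-\kappa)|\delta||r_i|\Big\}.$$

Put $u_i=\{r_i^2+(1-\kappa^2)(|r_i|-C_1)_+^2\}^{1/2}$. Then $u_i\ge|r_i|$ and $u_i\ge\sqrt{2-\kappa^2}\,|r_i|-C_1$. For $u>0$,

$$\int_0^\infty(z^{-1/2}+z^{-1})e^{-u^2/(2z)-z/2}\,dz=\sqrt{2\pi}\,e^{-u}+2K_0(u)\le C\ell(u^2)e^{-u},$$

where $K_0$ is the modified Bessel function. Multiplying by (2) and integrating over $z$ therefore gives the stated bound with

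$$c=\sqrt{2-\kappa^2}-1-(1-\kappa)|\delta|=(1-\kappa)(1-|\delta|)+O\big((1-\kappa)^2\big).$$

Since $|\delta|<1$, this is positive for $\kappa$ near $1$.

Because $X$ has full rank, every power of $\ell(r_i^2)$ is integrable against $e^{-c\sum_j|r_j|}\,d\beta$. By Hölder's inequality, so is every power of $\prod_i\ell(r_i^2)$. Hence $K$ is trace class, and so is $K^*\le K$. □

The next lemma uses piecewise polynomial approximation on a geometric mesh, a standard way of handling singularities. From now on $\eta\in(0,1/10)$ is fixed. For elemental $B$, let

$$U_B=\Big\{\beta:\max_{i\in B}|r_i|\le e^{-\eta L}\Big\},$$

and let $U$ be the union of these sets.

**Lemma 3.** *There is a constant $C$, free of $\eta$, such that the following hold for large $L$.*

*(a) $\|P\phi\|\le e^{-2L}\|\phi\|$ on a subspace of $\mathcal H_0$ of codimension at most $CL^{2p}$.*

*(b) $\|I_{U^c}P\phi\|\le e^{-2L}\|\phi\|$ on a subspace of $\mathcal H_0$ of codimension at most $C\eta L^{2p}$.*

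*Proof.* Let $\mathcal G=\{\beta:e^{-C_0L}\le|r_i|\le C_0L\text{ for all }i\}$. By Lemma 2 and Cauchy–Schwarz, we can fix $C_0$ so that $\int_{\mathcal G^c}T(\beta)\,d\beta\le e^{-5L}$ for large $L$. In view of (5), it is enough to arrange that $|P\phi|\le e^{-3L}\|\phi\|$ on $\mathcal G$ for (a), and on $\mathcal G\setminus U$ for (b).

Say that $B$ is *adapted* to $\beta\in\mathcal G$ if it maximizes $|\det X_B|/\prod_{i\in B}|r_i(\beta)|$. In that case, by Cramer's rule, each $x_j/|r_j(\beta)|$ is a linear combination of the vectors $x_i/|r_i(\beta)|$, $i\in B$, with coefficients in $[-1,1]$. Consider the polydisc

$$\Big\{\beta'\in\mathbb C^p:|r_i(\beta')-r_i(\beta)|\le\frac{|r_i(\beta)|}{10p}\ \text{ for } i\in B\Big\}.$$

On it, $|r_j(\beta')/r_j(\beta)-1|\le1/10$ for every $j$, and hence $\mathrm{Re}\,[r_j(\beta')^2]\ge\frac34r_j(\beta)^2$. By Lemma 1(a), the function $\beta'\mapsto F_0(r_1(\beta')^2,\dots,r_n(\beta')^2)$ is holomorphic there and bounded by $e^{CL}\|\phi\|$.

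Require its Taylor coefficients at $\beta$ of degree less than $m$ to vanish. This imposes at most $m^p$ linear conditions on $\phi$. By Schwarz's lemma, the function is then bounded by $2^{-m}e^{CL}\|\phi\|$ on the polydisc with half the radii. By (3), some $m=O(L)$ gives $|P\phi|\le e^{-3L}\|\phi\|$ at all points of $\mathcal G$ in the smaller polydisc.

Now cut $\pm[e^{-C_0L},C_0L]$ into intervals along a geometric progression with ratio $1+1/(20p)$. For each elemental $B$, products of these intervals define $O(L^p)$ boxes in the coordinates $(r_i)_{i\in B}$. If a box contains a point of $\mathcal G$ to which $B$ is adapted, choose one such point. Its smaller polydisc contains the box. These boxes cover $\mathcal G$, which proves (a).

For (b), discard the boxes that lie inside the corresponding $U_B$. At most $C(\eta L+\log L)L^{p-1}$ boxes remain. □

We now turn to the sets $U_B$. When working with a single $B$, we relabel the observations so that $B=\{1,\dots,p\}$, and we use $r=(r_1,\dots,r_p)$ as coordinates for $\beta$. We write $|r|=\max_{i\le p}|r_i|$ and $s_i=-\log r_i^2$, and use the usual multi-index notation. Near $r=0$, the posterior density is bounded above and away from zero.

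Splitting $u\in L^2(\mathbb R^p,dr)$ into even and odd parts in each coordinate gives

$$u(r)=\sum_{\epsilon\in\{0,1\}^p}u_\epsilon(s)\prod_{i=1}^p\frac{\mathrm{sign}(r_i)^{\epsilon_i}}{|r_i|^{1/2}},\qquad\int|u|^2\,dr=\sum_\epsilon\int|u_\epsilon|^2\,ds.\tag{6}$$

For $a>0$, let $\Lambda_a=\{0,1\}^p\times a\mathbb Z^p\times a\mathbb Z^p$. For $\omega=(\epsilon,t,\xi)\in\Lambda_a$, put $w_i=\frac14+\frac{\epsilon_i}2$ and

$$\psi_\omega(r)=r^\epsilon e^{w\cdot s}\exp\Big\{\mathrm i\xi\cdot(s-t)-\frac12\sum_{i=1}^p(s_i-t_i)^2\Big\}.$$

Note that $r^\epsilon e^{w\cdot s}$ is exactly the product appearing in (6).

We use the following theorem of Lyubarskii (1992) and Seip and Wallstén (1992). The functions $e^{\mathrm i\xi(s-t)-(s-t)^2/2}$, with $t,\xi\in a\mathbb Z$, form a frame for $L^2(\mathbb R)$ if $a^2<2\pi$, and a Riesz sequence if $a^2>2\pi$. Both properties pass to tensor products. So, by (6), for all $u\in L^2(dr)$ and all finitely supported $(d_\omega)$,

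$$\int|u|^2\,dr\le C\sum_{\omega}\Big|\int u\,\overline{\psi_\omega}\,dr\Big|^2\qquad\text{if }a^2<2\pi,\tag{7}$$

$$\int\Big|\sum_\omega d_\omega\psi_\omega\Big|^2dr\ge c\sum_\omega|d_\omega|^2\qquad\text{if }a^2>2\pi.\tag{8}$$

All constants and error terms below are uniform in $\omega$.

Let $\bar\xi=\xi_1+\cdots+\xi_p$, and let $t_i^\pm$ be the positive and negative parts of $t_i$. Define

$$h(\xi)=\frac\pi2\sum_{i=1}^p|\xi_i|+\chi\,\frac\pi3\,|\bar\xi|,\qquad H(\omega)=\sum_{i=1}^p\big(w_it_i^++\eta^{-1}t_i^-\big)+h(\xi).$$

For each $\epsilon$, the function $H$ is positively homogeneous of degree one in $(t,\xi)$. Therefore

$$V_\chi:=\sum_\epsilon\mathrm{vol}\big\{(t,\xi)\in\mathbb R_+^p\times\mathbb R^p:H\le1\big\}=\frac1{(2p)!}\sum_\epsilon\int_{\mathbb R_+^p\times\mathbb R^p}e^{-H}=\frac{\varrho_p^{\,\chi}}{(2p)!}\Big(\frac{16}3\Big)^p\Big(\frac4\pi\Big)^p.\tag{9}$$

If $t$ ranges over all of $\mathbb R^p$ instead, then $16/3$ is replaced by $16/3+2\eta$.

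**Lemma 4.** *Assume (A1), and fix $a^2<2\pi$ and an elemental set $B$. For large $L$, we have $\|I_{U_B}P\phi\|\le Ce^{-(1+\eta)L}\|\phi\|$ on a subspace of $\mathcal H_\chi$ whose codimension is at most $\#\{\omega\in\Lambda_a:H(\omega)\le L/(1-3\eta)\}$.*

*Proof.* Let $\phi\in\mathcal H_\chi$, $\alpha_0=\chi(1-\eta)\pi/3$ and $\alpha\in\{0,\pm\alpha_0\}$. For $j>p$, the residual $r_j$ is an affine function of $r$, and $r_j(v_B)\ne0$ by (A1). Since $\cos\alpha>1/2$, there is a $\rho>0$ such that

$$\mathrm{Re}(e^{-\mathrm i\alpha}r_j^2)-r_j(v_B)^2/2\ge c$$

for all $j>p$ and all complex $r$ with $|r|\le\rho$.

Apply Lemma 1 with $\beta=v_B$. Treating $q=(q_1,\dots,q_p)$ and $r$ as separate variables, expand

$$F_\alpha(q_1,\dots,q_p,r_{p+1}^2,\dots,r_n^2)=\sum_{k}r^kA_{k,\alpha}(q),$$

where $k$ runs over multi-indices. Each $A_{k,\alpha}$ is holomorphic where $|\arg q_i-\alpha|<\pi/2$ for all $i$. By Cauchy's estimates,

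$$|A_{k,\alpha}(q)|\le C\rho^{-|k|}\|\phi\|\prod_{i=1}^p\ell(|q_i|)e^{-c\sqrt{|q_i|}}\quad\text{if }\max_i|\arg q_i-\alpha|\le(1-\eta)\frac\pi2.\tag{10}$$

Each of these regions contains $\mathbb R_+^p$. On $\mathbb R_+^p$ we have $A_{k,\alpha}=A_{k,0}$, trivially if $\chi=0$, and by Lemma 1(b) if $\chi=1$.

Let $m=\lceil2/\eta\rceil$ and define, on all of $\mathbb R^p$ apart from the coordinate hyperplanes,

$$u(r)=\sum_{|k|<m}r^kA_{k,0}(r_1^2,\dots,r_p^2).$$

On $U_B$, the omitted terms sum to at most $Ce^{-2L}\|\phi\|\prod_{i\le p}\ell(r_i^2)$ in absolute value. Hence, by (3),

$$\|I_{U_B}P\phi\|^2\le C\int|u|^2\,dr+Ce^{-4L}\|\phi\|^2.\tag{11}$$

In the decomposition (6), $u_\epsilon(s)$ is the sum of

$$\exp\Big\{-\sum_i\Big(\frac14+\frac{k_i}2\Big)s_i\Big\}A_{k,0}(e^{-s_1},\dots,e^{-s_p})$$

over those $k$ with $|k|<m$ and $k\equiv\epsilon\pmod2$. By (10), for each $\alpha$ it continues holomorphically to the points $s+\mathrm i\theta$ with $\max_i|\theta_i+\alpha|\le(1-\eta)\pi/2$. There it satisfies

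$$|u_\epsilon(s+\mathrm i\theta)|\le C\|\phi\|\exp\Big\{-(1-\eta)\sum_i\big(w_is_i^++\eta^{-1}s_i^-\big)\Big\}.$$

(As $s_i\to-\infty$, the decay supplied by (10) is in fact doubly exponential.)

By (6), $\int u\,\overline{\psi_\omega}\,dr=\int u_\epsilon(s)\exp\{-\mathrm i\xi\cdot(s-t)-\frac12\sum_i(s_i-t_i)^2\}\,ds$. Take $\alpha=\alpha_0\,\mathrm{sign}(\bar\xi)$, and shift the contour by $\mathrm i\theta$, where

$$\theta_i=-\alpha-(1-\eta)\frac\pi2\,\mathrm{sign}(\xi_i).$$

The shift produces the factor $e^{\xi\cdot\theta}=e^{-(1-\eta)h(\xi)}$. The exponent in the bound on $u_\epsilon$ is Lipschitz in $s$, so integrating against the Gaussian yields

$$\Big|\int u\,\overline{\psi_\omega}\,dr\Big|\le C\|\phi\|e^{-(1-\eta)H(\omega)}.$$

These integrals are linear in $\phi$. Require them to vanish whenever $H(\omega)\le L/(1-3\eta)$. Since $\sum_\omega e^{-2\eta H(\omega)}<\infty$, inequality (7) gives

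$$\int|u|^2\,dr\le C\|\phi\|^2e^{-2L(1-2\eta)/(1-3\eta)}\le C\|\phi\|^2e^{-2(1+\eta)L}.$$

Combining this with (11) completes the proof. □

For the matching lower bound, we construct functions $\phi$ for which $P\phi$ is close to $\psi_\omega$. They are built from powers of the latent variables. Define

$$M^\pm_\nu(z)=\frac{z^{\pm\nu-1/2}}{2^\nu\,\Gamma(\nu)},\qquad G_\nu(q)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u-q/(4u)}\,du.$$

The functions $M_\nu^\pm(z)$ are entire in $\nu$, and $0<G_\nu(q)\le1$ for real $\nu,q>0$. If $\mathrm{Re}\,\nu>0$ and $r_i\ne0$, changes of variable in (2) give

$$E[M_\nu^+(z_i)|\beta]=\frac{e^{|r_i|}}{\sqrt{2\pi}}\,G_\nu(r_i^2),\qquad E[M_\nu^-(z_i)|\beta]=\frac{e^{|r_i|}}{\sqrt{2\pi}}\,|r_i|^{-2\nu}G_\nu(r_i^2).\tag{12}$$

**Lemma 5.** *(a) If $\mathrm{Re}\,\nu\ge1/4$ and $q>0$, then $|G_\nu(q)-1|\le C|\nu|^{1/2}q^{1/8}$.*

*(b) For each $m$ and each compact interval $I\subset\mathbb R_+$, we have $G_\nu\to1$ in $C^m(I)$ as $\mathrm{Re}\,\nu\to\infty$, uniformly in $\mathrm{Im}\,\nu$.*

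*(c) Fix $d\ge-1$. If $\mathrm{Re}\,\nu\ge2$ and $\nu=|x|/\sqrt3+\mathrm ix+O(\sqrt L)$ for some real $x=O(L)$, then*

$$\frac{\Gamma(2\,\mathrm{Re}\,\nu+d)^{1/2}}{|\Gamma(\nu)|}=\exp\Big\{\frac\pi3|x|+o(L)\Big\}.$$

*Proof.* Put $A=\mathrm{Re}\,\nu$ and $\vartheta=\arg\nu$. By Stirling's formula, $|\Gamma(\nu)|$ lies between two constant multiples of $|\nu|^{A-1/2}e^{-A-\vartheta\,\mathrm{Im}\,\nu}$ whenever $A\ge1/8$.

In the identity $\Gamma(\nu)(G_\nu(q)-1)=\int_0^\infty u^{\nu-1}e^{-u}(e^{-q/(4u)}-1)\,du$, rotate the path to the ray $\arg u=\vartheta$. On this ray, $|e^{-q/(4u)}-1|\le2(q/|u|)^\gamma$ for $\gamma\in\{1/8,1\}$. So, if $A\ge2\gamma$,

$$|G_\nu(q)-1|\le\frac{2q^\gamma e^{-\vartheta\,\mathrm{Im}\,\nu}\,\Gamma(A-\gamma)}{(\cos\vartheta)^{A-\gamma}\,|\Gamma(\nu)|}\le Cq^\gamma|\nu|^{1/2-\gamma}A^{-1/2}.$$

The choice $\gamma=1/8$ gives (a). The choice $\gamma=1$ gives $|G_\nu(q)-1|\le Cq/A$, and (b) then follows from $G_\nu'=-G_{\nu-1}/(4(\nu-1))$.

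By Stirling's formula again, the logarithm of the ratio in (c) is $\Phi(\nu)+O(\log L)$, where

$$\Phi(\nu)=A\log\frac{2A}{|\nu|}+\vartheta\,\mathrm{Im}\,\nu.$$

This function extends continuously to the closed right half-plane and is positively homogeneous of degree one. Hence $\Phi(\nu)=\Phi(|x|/\sqrt3+\mathrm ix)+o(L)=\pi|x|/3+o(L)$. □

Let

$$\Lambda(L)=\big\{\omega\in\Lambda_a:\ \min_it_i\ge3\eta L,\ \ H(\omega)\le(1-6\eta)L\big\},$$

and let $U_B'=\{\beta:2\eta L\le s_i\le5L\text{ for }i\in B\}\subset U_B$. Every $\omega\in\Lambda(L)$ has $\sum_it_i\le4L$, so

$$\int_{(U_B')^c}|\psi_\omega|^2\,dr\le Ce^{-cL^2}.\tag{13}$$

**Lemma 6.** *Assume (A1) and (A2). For large $L$, each elemental $B$ and each $\omega\in\Lambda(L)$, there is a function $\phi=\phi_{B,\omega}\in\mathcal H_\chi$ such that*

*(i) $\|\phi\|\le e^{(1-\eta)L}$;*

*(ii) $E\big[|\phi(z)|^2I(|r|>1/L)\big]\le e^{-2L}$, the expectation being under (1);*

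*(iii) $\int_{U_B'}|P\phi-\psi_\omega|^2\,dr\le e^{-\eta L/4}$.*

*When $\chi=0$ and $\epsilon=0$, neither (A1) nor (A2) is needed.*

*Proof.* By (A2), we may suppose that $J=\{p+1,\dots,2p\}$ is elemental, and the index $n$ lies outside $B\cup J$. The variables indexed by $B$ will produce the oscillation in $\psi_\omega$, and those indexed by $J$ will produce the factor $r^\epsilon$. When $\chi=1$, the variable $z_n$ will restore scale invariance.

*The construction.* Put $m=\lceil3p/\eta\rceil+1$ and

$$\nu_0=\sqrt L+\frac\chi{2p}\Big(\frac{|\bar\xi|}{\sqrt3}-\mathrm i\bar\xi\Big).$$

Let $\nu=(\nu_1,\dots,\nu_p)\in\mathbb C^p$ have $\mathrm{Re}\,\nu_i>-1$ for all $i$, and let $k=(k_j)_{j\in J}$ be a multi-index with $|k|<m$. Define

$$\mu_k(\nu)=\sum_{i=1}^p\nu_i+p\nu_0+|k|+p+\frac12,$$

$$\Xi_k(\nu,z)=\big[M^+_{\mu_k(\nu)}(z_n)\big]^\chi\prod_{j\in J}|r_j(v_B)|^{2(\nu_0+k_j)}M^-_{\nu_0+k_j}(z_j).$$

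When $\chi=1$, the choice of $\mu_k(\nu)$ makes $\Xi_k(\nu,z)\prod_{i=1}^pM^-_{\nu_i}(z_i)$ homogeneous of degree zero in $z$.

For $j\in J$, let $Y_j=r_j(v_B)^2/r_j^2$. If every $\mathrm{Re}\,\nu_i>0$, then conditional independence and (12) give

$$E\Big[\Xi_k(\nu,z)\prod_{i=1}^pM^-_{\nu_i}(z_i)\,\Big|\,\beta\Big]=\Theta(r)\,e^{\nu\cdot s}\Big[\prod_{i=1}^pG_{\nu_i}(r_i^2)\Big]\Big[\prod_{j\in J}Y_j^{\nu_0}\Big]S_k(\nu,r).\tag{14}$$

Here $\Theta$ is the product of the factors $e^{|r_i|}/\sqrt{2\pi}$ over the indices involved, so it is positive and Lipschitz near $r=0$, and

$$S_k(\nu,r)=Y^k\,\big[G_{\mu_k(\nu)}(r_n^2)\big]^\chi\prod_{j\in J}G_{\nu_0+k_j}(r_j^2).$$

Both $\nu_0$ and $\mu_k(\nu)$ have real part at least $\sqrt L$. By (A1) and Lemma 5(b), $S_k(\nu,\cdot)\to Y^k$ in $C^m$ on a fixed neighborhood of $r=0$ as $L\to\infty$, uniformly in $\nu$.

Since $J$ is elemental, $r\mapsto Y$ is a diffeomorphism near $0$. Therefore the Taylor polynomials in $r$, of degree less than $m$, of the functions $Y^k$, $|k|<m$, form a basis for the polynomials of degree less than $m$. For large $L$ the same is true of the functions $S_k(\nu,\cdot)$, and the change-of-basis matrix has a uniformly bounded inverse. We thus obtain coefficients $c_k(\nu)$, uniformly bounded and holomorphic in $\nu$, such that

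$$\sum_{|k|<m}c_k(\nu)S_k(\nu,r)=r^\epsilon+O(|r|^m).\tag{15}$$

With $\nu=w+\mathrm i\zeta$, define

$$\phi^0(z)=\frac{(2\pi)^{-p/2}}{\Theta(0)}\int_{\mathbb R^p}\Big[\sum_{|k|<m}c_k(\nu)\,\Xi_k(\nu,z)\Big]\Big[\prod_{i=1}^pM^-_{\nu_i}(z_i)\Big]e^{-\mathrm i\zeta\cdot t-\frac12\sum_i(\zeta_i-\xi_i)^2}\,d\zeta.\tag{16}$$

This function is scale invariant when $\chi=1$. The reciprocal of the gamma function grows at most exponentially in vertical strips, so the Gaussian factor justifies Fubini's theorem and the contour shifts used below.

*The image of $\phi^0$.* On $U_B'$ we have $|r|\le e^{-\eta L}$ and $|r^\epsilon|\ge e^{-5pL/2}$. So the right-hand side of (15) is $r^\epsilon(1+O(e^{-\eta L}))$. Also $Y_j^{\nu_0}=1+O(Le^{-\eta L})$, and Lemma 5(a) gives $G_{\nu_i}(r_i^2)=1+O(|\nu_i|^{1/2}e^{-\eta L/4})$. Substitute (14) into the conditional expectation of (16), and evaluate the Gaussian Fourier integral in the main term. This yields

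$$|P\phi^0-\psi_\omega|\le L^Ce^{-\eta L/4}\prod_{i=1}^p|r_i|^{-1/2}\qquad\text{on }U_B'.\tag{17}$$

*The size of $\phi^0$.* Let $\nu^\circ_i=-\frac12+\mathrm i\xi_i$ for $i\le p$, and let

$$W(z)=\sum_{|k|<m}|\Xi_k(\nu^\circ,z)|.$$

This too is scale invariant when $\chi=1$. Take $\gamma\in[-1/2,3/\eta]^p$ and move the contour in (16) to $\mathrm{Re}\,\nu=\gamma$. On the new contour, $|e^{-\mathrm i\zeta\cdot t}|=e^{(w-\gamma)\cdot t}$, and

$$\frac1{|\Gamma(\nu_i)|}\le C(1+|\mathrm{Im}\,\nu_i|)\,e^{\frac\pi2|\mathrm{Im}\,\nu_i|},\qquad\frac1{|\Gamma(\mu_k(\nu))|}\le\frac{L^Ce^{C\sum_i|\mathrm{Im}\,\nu_i-\xi_i|}}{|\Gamma(\mu_k(\nu^\circ))|}.$$

For the second bound, use $\Gamma'(\mu)/\Gamma(\mu)=\log\mu+O(1)$ on $\mathrm{Re}\,\mu\ge1$, and move from $\mu_k(\nu^\circ)$ first horizontally and then vertically. Integrating against the Gaussian factor gives

$$|\phi^0(z)|\le L^C\exp\Big\{(w-\gamma)\cdot t+\frac\pi2\sum_i|\xi_i|\Big\}\,W(z)\prod_{i=1}^p\Big(\frac{z_n^\chi}{z_i}\Big)^{\gamma_i+1/2}.\tag{18}$$

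Suppose that $|r|\le1/L$, so that $Y_j^{\mathrm{Re}\,\nu_0}$ is bounded. For fixed $d\ge0$, equation (12) with real indices gives

$$E[W^2z_n^{\chi d}|\beta]\le C\sum_{|k|<m}\left[\frac{\Gamma(2\,\mathrm{Re}\,\mu_k(\nu^\circ)+d-\frac12)}{|\Gamma(\mu_k(\nu^\circ))|^2}\right]^\chi\prod_{j\in J}\frac{\Gamma(2\,\mathrm{Re}\,\nu_0+2k_j+\frac12)}{|\Gamma(\nu_0+k_j)|^2}.$$

Lemma 5(c) applies to each $\nu_0+k_j$ with $x=-\chi\bar\xi/(2p)$. When $\chi=1$, it also applies to $\mu_k(\nu^\circ)$ with $x=\bar\xi/2$. Therefore

$$E[W^2z_n^{\chi d}|\beta]\le\exp\Big\{\chi\,\frac{2\pi}3|\bar\xi|+o(L)\Big\}\qquad\text{for }|r|\le1/L.\tag{19}$$

In the same range, (12) gives $E[z_i^{-1+2\eta}|\beta]\le C|r_i|^{4\eta-1}$ for $i\le p$. Now use (18) with every $\gamma_i=-\eta$, together with (19) and conditional independence. Since $H(\omega)+\eta\sum_it_i\le(1-2\eta)L$, we obtain

$$E[|\phi^0|^2|\beta]\le e^{2(1-2\eta)L+o(L)}\prod_{i=1}^p|r_i|^{4\eta-1}\qquad\text{for }|r|\le1/L.\tag{20}$$

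*Truncation.* Set $\phi=\phi^0\,I(W\le e^{3L})$, which is still scale invariant when $\chi=1$. For $i\le p$, use (18) with $\gamma_i=3/\eta$ and the other coordinates of $\gamma$ equal to $-1/2$. The expression in braces is then at most $L+2L-9L$, so

$$|\phi|\le L^Ce^{-3L}(z_n^\chi/z_i)^{3/\eta+1/2}.$$

By (2), the conditional law of $z_i$ is stochastically increasing in $|r_i|$. So, by (12), $E[z_i^{-6/\eta-1}|\beta]\le L^C$ when $|r_i|>1/L$. Also, $z_n$ has finite moments of all orders, because its conditional integer moments are polynomials in $|r_n|$. Hence $E[|\phi|^2I(|r_i|>1/L)]\le L^Ce^{-6L}$, and summing over $i\le p$ proves (ii).

The right-hand side of (20) is integrable near $r=0$, so (20) and (ii) prove (i).

On $U_B'$, inequality (19) gives $E[W^2|\beta]\le e^{2L}$, and so $\Pr(W>e^{3L}|\beta)\le e^{-4L}$. By Cauchy–Schwarz and (20),

$$|P\phi-P\phi^0|\le e^{-L}\prod_{i=1}^p|r_i|^{-1/2}\qquad\text{on }U_B'.$$

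Since $\int_{U_B'}\prod_{i\le p}|r_i|^{-1}\,dr\le(5L)^p$, this bound and (17) prove (iii).

Finally, if $\chi=0$ and $\epsilon=0$, replace both $\sum_kc_k\Xi_k$ and $W$ by $1$. The argument then involves only $z_1,\dots,z_p$, and uses neither (A1) nor (A2). □

*Proof of Proposition 2.* Fix $a^2<2\pi$. Within $\mathcal H_\chi$, intersect the subspace of Lemma 3(b) with the $b$ subspaces of Lemma 4. For large $L$, we have $\|P\phi\|\le e^{-L}\|\phi\|$ on the intersection. The number of lattice points in a dilated polytope is asymptotic to its volume divided by $a^{2p}$. So (9) and the sentence following it give

$$\limsup_{L\to\infty}\frac{N_\chi(L)}{L^{2p}}\le C\eta+\frac{b\,V_\chi\,(1+3\eta/8)^p}{a^{2p}(1-3\eta)^{2p}},$$

where $C$ is free of $\eta$. Letting $\eta\downarrow0$ and $a^2\uparrow2\pi$ bounds the upper limit by $bV_\chi/(2\pi)^p$.

Now fix $a^2>2\pi$, and let

$$\phi=\sum_B\sum_{\omega\in\Lambda(L)}d_{B,\omega}\,\phi_{B,\omega},\qquad\sum_{B,\omega}|d_{B,\omega}|^2=1.$$

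There are $O(L^{2p})$ terms, so $\|\phi\|\le CL^pe^{(1-\eta)L}$ by Lemma 6(i).

By (A1), the points $v_B$ are distinct. For large $L$ the sets $U_B'$ are therefore disjoint, and $\max_{i\in B'}|r_i|>1/L$ on $U_B'$ whenever $B'\ne B$. Lemma 6(ii) and Jensen's inequality then show that $P\phi_{B',\omega}$ has norm $O(e^{-L})$ on $U_B'$. Together with Lemma 6(iii) and (13), this gives

$$\int\Big|I_{U_B'}P\phi-\sum_{\omega\in\Lambda(L)}d_{B,\omega}\psi_\omega\Big|^2dr=o(1)$$

for each $B$, uniformly in the coefficients.

By (8), it follows that $\|P\phi\|\ge c$. Thus, for large $L$, the functions $\phi_{B,\omega}$ are linearly independent, and $\|P\phi\|>e^{-L}\|\phi\|$ for every nonzero $\phi$ in their span. Hence $N_\chi(L)\ge b\,|\Lambda(L)|$. Counting lattice points, and then letting $\eta\downarrow0$ and $a^2\downarrow2\pi$, shows that the lower limit of $N_\chi(L)/L^{2p}$ is at least $bV_\chi/(2\pi)^p$. By (9), we have proved that

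$$N_\chi(L)\sim\frac{b\,\varrho_p^{\,\chi}}{(2p)!}\Big(\frac8{3\pi^2}\Big)^p(2L)^{2p}.\tag{21}$$

Since $N_\chi(L)$ counts the eigenvalues above $e^{-2L}$, inverting (21) gives the result. □

*Proof of Proposition 1.* The trace class property is Lemma 2, and $K^*\le K$ implies $\lambda_k^*\le\lambda_k$. Lemma 3(a) gives $N_0(L)\le CL^{2p}$. For the reverse inequality, repeat the second half of the preceding proof with $\chi=0$, a small fixed $\eta$, a single elemental set, and only those $\omega$ with $\epsilon=0$. By the last sentence of Lemma 6, this requires neither (A1) nor (A2), and it gives $N_0(L)\ge cL^{2p}$. Inverting the two bounds completes the proof. □

We close with the meaning and the limits of Proposition 2. Under (A1) and (A2), equation (21) says that the sandwich operator has asymptotically $\varrho_p$ times as many eigenvalues above a small threshold as the DA operator. The triangle inequality gives $(3/5)^p\le\varrho_p<1$, so the power $\varrho_p^{-1/(2p)}$ lies in $(1,\sqrt{5/3}\,]$. Consequently, both $\lambda_k^*/\lambda_k$ and $\lambda_k^2/\lambda_k^*$ tend to zero faster than any power of $k$. Far out in the spectrum, one sandwich iteration is thus worth more than one DA iteration and less than two.

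These statements concern $k\to\infty$ with the data fixed, and they do not quantify the difference between $\lambda_1$ and $\lambda_1^*$. Some restriction on the data is also necessary: when $n=p=1$, the space $\mathcal H_1$ contains only constants, and the sandwich algorithm draws exactly from the posterior.
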